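\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{On the Eigenfunctions of the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform error bounds for kernel methods often depend on the size of the
eigenfunctions of the kernel. For the Gaussian kernel on the unit cube,
Dommel and Pichler proved that the $\ell$th eigenfunction is bounded by a
multiple of $\ell^{2}$.

This note gives a short and elementary proof. It needs the exponential
series, the Legendre polynomials and a dimension count, and it treats all
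dimensions and design densities at once. The argument yields the stronger
bound $b\,\ell$ with an explicit constant $b$, and the density only has to be
bounded from below.

\medskip
\noindent\textbf{Keywords:} kernel methods $\cdot$ Gaussian kernel $\cdot$
Mercer eigenfunctions $\cdot$ polynomial inequalities
\end{abstract}

\section{Introduction}

Kernel ridge regression and related estimators are naturally analyzed in the
eigenbasis of an integral operator. Such an analysis controls the error in
the mean square. To control it at every point, one would like to know how
large the basis functions can become.

Throughout, $\mathcal X=[0,1]^{d}$ carries a probability measure $P$ with a
density $p$ such that $c_{p}\coloneqq\sup_{\mathcal X}1/p<\infty$. Note that
$c_p\ge1$. For $\sigma>0$ we consider the Gaussian kernel and its integral
operator,
\[
k(x,y)=e^{-\sigma|x-y|^{2}},\qquad
(L_{k}f)(x)=\int_{\mathcal X}k(x,y)f(y)\,P(dy).
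\]
The operator is compact, self-adjoint and positive definite on $L^{2}(P)$.
Its eigenvalues are $\mu_{1}\ge\mu_{2}\ge\dots>0$, and
$\varphi_{1},\varphi_{2},\dots$ is any corresponding orthonormal basis of
continuous eigenfunctions.

The main theorem of Dommel and Pichler \cite[Theorem~3.7 and Remark~3.8]{DP}
states that $\|\varphi_{\ell}\|_{\infty}\le b\,\ell^{2}$ if $p$ is bounded
from above as well. Without this additional assumption, we prove that
\begin{equation}\label{eq:main}
\max_{x\in[0,1]^{d}}|\varphi_{\ell}(x)|\le b\,\ell,\qquad\ell=1,2,\dots,
\end{equation}
where $b$ depends only on $d$, $\sigma$ and $c_{p}$.

The idea is that $\varphi_{\ell}$ is nearly a polynomial. Truncating the
exponential series after $m$ terms in the equation
$\varphi_{\ell}=\mu_{\ell}^{-1}L_{k}\varphi_{\ell}$ produces a polynomial, at
the price of an error $\mu_{\ell}^{-1}(\sigma d)^{m}/m!$. A single test
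function shows that $\mu_{\ell}$ is large enough for this error to be at most
$1$ with $m=\mathcal O(\ell^{1/d})$. For a polynomial of that degree, the
uniform norm exceeds the $L^{2}$-norm by a factor of at most
$\mathcal O(m^{d})=\mathcal O(\ell)$.

\paragraph{Related literature.}
The proof in \cite{DP} has two parts, and we keep this division as well as
the use of the Taylor series of the kernel. Its first part bounds
$\varphi_{\ell}$ in terms of $\mu_{\ell}$. It solves a moment problem,
approximates $k(x,\cdot)$ in the uniform norm and then in the norm of the
reproducing kernel Hilbert space (RKHS), and passes through a regularized
minimization problem. Its second part bounds $\mu_{\ell}$ from below. It
combines a comparison with random Gram matrices, a bound for Gram matrices of
separated points, the law of the smallest gap in a uniform sample, a lattice
point count and a change of measure. Proposition~\ref{prop:sup} and
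Lemma~\ref{lem:eig} below replace the two parts and need none of these steps.

The first part has been revisited as a way to bound the maximal marginal
degrees of freedom. Dommel \cite{D} solves the moment problem with Legendre
polynomials; his norm estimate is the dual form of the classical
Nikolskii-type inequality \eqref{eq:sup}. Lin and Reimherr \cite{LR} improve
the bound on the degrees of freedom by estimating function values through the
$L^{2}$-norm and the RKHS norm. Hou and Li \cite[Lemma~F.1]{HL} bound leverage
scores by replacing functions in the Gaussian RKHS with their Taylor
polynomials. Proposition~\ref{prop:sup} follows the same principle, but the
eigenvalue equation makes the RKHS unnecessary.

The closest precedent for the second part is due to Karvonen \cite{K}. He
bounds univariate sampling errors from below by testing with a polynomial
times a Gaussian, and he estimates its coefficients by inequalities of
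V.~A.~Markov and Labelle. Lemma~\ref{lem:eig} uses this device with
orthogonality conditions in place of prescribed zeros. The underlying
expansion of the kernel appears in Steinwart, Hush and Scovel \cite{SHS}. We
do not claim the resulting order of decay as new: it corresponds to the known
rates for covering numbers (K\"uhn \cite{Ku}) and for the effective dimension
(Janz, Akhavan and Tsybakov \cite{JAT}).

The contribution of this note is the short route through both parts, together
with the linear bound \eqref{eq:main}, of which we know no earlier statement.
The convergence analysis of Dommel and Lakshmanan \cite{DL}, for instance,
relies on the quadratic bound.

\paragraph{Outline of the paper.}
Section~\ref{sec:poly} derives two estimates for polynomials, and
Section~\ref{sec:gauss} proves \eqref{eq:main}. Section~\ref{sec:impl} is not
part of that proof. It recovers the detailed form of the bounds in \cite{DP}
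and the interpolation inequality. Section~\ref{sec:summary} is a summary.

\section{Polynomials on the cube}\label{sec:poly}

We write $\|\cdot\|_{P}$ and $\langle\cdot,\cdot\rangle_{P}$ for the norm and
the inner product of $L^{2}(P)$, while $\|\cdot\|_{2}$ refers to the Lebesgue
measure on $\mathcal X$. Thus $\|f\|_{2}\le\sqrt{c_{p}}\,\|f\|_{P}$. Let
$\Pi_{n}$ be the space of polynomials with degree less than $n$ in each of
the $d$ variables. Its dimension is $n^{d}$.

The Legendre polynomials on $[0,1]$ are
\begin{equation}\label{eq:legendre}
Q_{j}(t)=\frac{1}{j!}\frac{d^{j}}{dt^{j}}\bigl(t^{j}(1-t)^{j}\bigr)
=\sum_{i=0}^{j}(-1)^{i}\binom{j}{i}\frac{(j+i)!}{j!}\,\frac{t^{i}}{i!}.
\end{equation}
They satisfy $\int_{0}^{1}Q_{i}Q_{j}\,dt=\delta_{ij}/(2j+1)$ and
$|Q_{j}|\le1$ on $[0,1]$ (cf.\ \cite[Sections~4.3 and~7.21]{Sz}).

\begin{lem}[Values and derivatives of polynomials]\label{lem:poly}
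Every $q\in\Pi_{n}$ satisfies
\begin{align}
\|q\|_{\infty}&\le n^{d}\,\|q\|_{2},\label{eq:sup}\\
|\partial^{\alpha}q(0)|&\le(4n)^{dn}\,\|q\|_{2}
\qquad\text{for all }\alpha\in\mathbb N_{0}^{d}.\label{eq:der}
\end{align}
\end{lem}

\begin{proof}
Expand $q(x)=\sum_{\beta}a_{\beta}\,Q_{\beta_{1}}(x_{1})\cdots
Q_{\beta_{d}}(x_{d})$, where $\beta\in\{0,\dots,n-1\}^{d}$. Orthogonality and
the Cauchy--Schwarz inequality give
\[
\sum_{\beta}|a_{\beta}|
\le\Bigl(\sum_{j=0}^{n-1}(2j+1)\Bigr)^{d/2}\|q\|_{2}=n^{d}\,\|q\|_{2}.
\]
Now \eqref{eq:sup} follows from $|Q_{j}|\le1$. By \eqref{eq:legendre}, we have
$|Q_{j}^{(i)}(0)|\le2^{j}(2n)^{j}\le(4n)^{n-1}$ for $j<n$ and all $i$, which
gives \eqref{eq:der}.
\end{proof}

\section{The Gaussian kernel}\label{sec:gauss}

Each inequality of Lemma~\ref{lem:poly} is used once. The first bounds an
eigenfunction in terms of its eigenvalue, and the second bounds the
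eigenvalue in terms of its index.

\subsection{Approximation of the eigenfunctions}

For an integer $m\ge1$, let
$k_{m}(x,y)\coloneqq\sum_{j=0}^{m-1}(-\sigma|x-y|^{2})^{j}/j!$, so that
$k_{m}(\cdot,y)\in\Pi_{2m}$. The derivatives of $e^{-t}$ are bounded by $1$
for $t\ge0$, and $|x-y|^{2}\le d$ on the cube. Hence, by Taylor's formula,
\begin{equation}\label{eq:taylor}
|k(x,y)-k_{m}(x,y)|\le\varepsilon_{m}\coloneqq\frac{(\sigma d)^{m}}{m!},
\qquad x,y\in\mathcal X.
\end{equation}

\begin{prop}[Uniform bound in terms of the eigenvalue]\label{prop:sup}
If $\varepsilon_{m}\le\mu_{\ell}$, then
$\|\varphi_{\ell}\|_{\infty}\le3\sqrt{c_{p}}\,(2m)^{d}$.
\end{prop}

\begin{proof}
The function
$q\coloneqq\mu_{\ell}^{-1}\int k_{m}(\cdot,y)\varphi_{\ell}(y)\,P(dy)$ belongs
to $\Pi_{2m}$. As $\varphi_{\ell}=\mu_{\ell}^{-1}L_{k}\varphi_{\ell}$ and
$\int|\varphi_{\ell}|\,dP\le1$, the estimate \eqref{eq:taylor} gives
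$\|\varphi_{\ell}-q\|_{\infty}\le1$. With \eqref{eq:sup} we obtain
\begin{equation}\label{eq:chain}
\|\varphi_{\ell}\|_{\infty}\le1+(2m)^{d}\,\|q\|_{2}
\le1+(2m)^{d}\bigl(\|\varphi_{\ell}\|_{2}+1\bigr)
\le3\sqrt{c_{p}}\,(2m)^{d},
\end{equation}
because $\|\varphi_{\ell}\|_{2}\le\sqrt{c_{p}}$ and $c_{p}\ge1$.
\end{proof}

\subsection{Eigenvalues and the linear bound}

Set $a\coloneqq2\sigma+\frac{1}{2\sigma}$.

\begin{lem}[Lower bound of the eigenvalues]\label{lem:eig}
If $\ell\le n^{d}$, then
$\mu_{\ell}\ge c_{p}^{-1}e^{-ad}\,(4n)^{-2dn}$.
\end{lem}

\begin{proof}
Let $g(x)\coloneqq e^{-\sigma|x|^{2}}$. Since $\dim\Pi_{n}\ge\ell$, there is a
function $f=gq$ with $q\in\Pi_{n}$ and $\|f\|_{P}=1$ that is orthogonal to
$\varphi_{1},\dots,\varphi_{\ell-1}$. Put
$M_{\alpha}\coloneqq\int x^{\alpha}g(x)f(x)\,P(dx)$ for
$\alpha\in\mathbb N_{0}^{d}$. We write
$k(x,y)=g(x)g(y)e^{2\sigma x\cdot y}$ and integrate the uniformly convergent
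power series of the last factor term by term. This gives
\[
\mu_{\ell}\ge\langle L_{k}f,f\rangle_{P}
=\sum_{\alpha}\frac{(2\sigma)^{|\alpha|}}{\alpha!}\,M_{\alpha}^{2}.
\]
On the other hand,
$1=\int q\,gf\,dP=\sum_{\alpha}\partial^{\alpha}q(0)\,M_{\alpha}/\alpha!$. By
the Cauchy--Schwarz inequality and \eqref{eq:der},
\[
1\le\mu_{\ell}\sum_{\alpha}
\frac{|\partial^{\alpha}q(0)|^{2}}{(2\sigma)^{|\alpha|}\,\alpha!}
\le\mu_{\ell}\,e^{d/(2\sigma)}\,(4n)^{2dn}\,\|q\|_{2}^{2}.
\]
Finally, $\|q\|_{2}^{2}\le e^{2\sigma d}\|f\|_{2}^{2}\le e^{2\sigma d}c_{p}$,
as $g\ge e^{-\sigma d}$ on $\mathcal X$.
\end{proof}

It remains to choose the degree.

\begin{thm}[Linear growth of the eigenfunctions]\label{thm:main}
For every $\ell\ge1$,
\[
\max_{x\in[0,1]^{d}}|\varphi_{\ell}(x)|
\le3\cdot2^{d}\sqrt{c_{p}}\,
\Bigl((2+4\sigma+a)\,d\,\lceil\ell^{1/d}\rceil+\ln c_{p}+1\Bigr)^{d}.
\]
In particular, \eqref{eq:main} holds with
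$b=3\cdot2^{d}\sqrt{c_{p}}\,\bigl(2(2+4\sigma+a)d+\ln c_{p}+1\bigr)^{d}$.
\end{thm}

\begin{proof}
Let $n\coloneqq\lceil\ell^{1/d}\rceil$ and
$m\coloneqq\lceil(2+4\sigma+a)dn+\ln c_{p}\rceil$. Using
$(4\sigma dn)^{m}/m!\le e^{4\sigma dn}$, then $4n\ge e$, and then
Lemma~\ref{lem:eig}, we find
\[
\varepsilon_{m}\le e^{4\sigma dn}(4n)^{-m}
\le e^{4\sigma dn-(m-2dn)}(4n)^{-2dn}
\le c_{p}^{-1}e^{-ad}(4n)^{-2dn}\le\mu_{\ell}.
\]
Proposition~\ref{prop:sup} gives the first claim. The second follows from
$n\le2\ell^{1/d}$.
\end{proof}

\begin{rem}
The exponent improves because $\ln(1/\varepsilon_{m})$ is of order $m\ln m$,
while $\ln(1/\mu_{\ell})=\mathcal O(n\ln n)$. The two logarithms cancel, so
that $m$ can be proportional to $n$. The estimates in \cite{DP} lead to a
degree of order $n^{2}$. We do not claim that the exponent $1$ is optimal.
\end{rem}

\section{Implications}\label{sec:impl}

Theorem~\ref{thm:main} contains the bound $b\,\ell^{2}$. This section checks
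that the finer statements in \cite{DP} follow as well, including their
dependence on the bandwidth and the density.

\subsection{The constants of Dommel and Pichler}

Let $c_{\sigma}\coloneqq\max\{1,2e\sigma d\}$ and
$s(\lambda)\coloneqq\max\{\frac12\ln(9/\lambda),\,e,\,dc\}$, where $c$ is a
constant from \cite{DP} whose value does not matter here. Theorem~3.7 in
\cite{DP} is the inequality
\begin{equation}\label{eq:DP1}
\|\varphi_{\ell}\|_{\infty}
\le\sqrt{18c_{p}}\,\bigl(3c_{\sigma}s(\mu_{\ell})+2\bigr)^{d}+\sqrt2,
\end{equation}
with $\mu_{\ell}$ replaced by the right-hand side of
\begin{equation}\label{eq:DP2}
\mu_{\ell}\ge\Bigl(\frac{\inf p}{\sup p}\Bigr)^{2}C(d,\sigma)\,
e^{-c_{\sigma,d}(\ell+d)^{2/d}}.
\end{equation}
Here, $C(d,\sigma)$ and $c_{\sigma,d}$ are positive constants that depend only
on $d$ and $\sigma$.

To obtain \eqref{eq:DP1}, let $\lambda>0$, $s=s(\lambda)$ and
$m=\lceil\frac32c_{\sigma}s\rceil$. Then $m\ge s$, $m\ge3e\sigma ds$ and
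$3s\ge e^{2}$, so that
\begin{equation}\label{eq:choice}
\varepsilon_{m}\le\Bigl(\frac{e\sigma d}{m}\Bigr)^{m}\le(3s)^{-s}\le e^{-2s}
\le\frac{\lambda}{9}
\qquad\text{and}\qquad 2m\le3c_{\sigma}s+2.
\end{equation}
Taking $\lambda=\mu_{\ell}$, Proposition~\ref{prop:sup} gives \eqref{eq:DP1}.

Lemma~\ref{lem:eig} gives \eqref{eq:DP2} with $C(d,\sigma)=e^{-ad}$ and
$c_{\sigma,d}=16d$. Indeed, $c_{p}^{-1}=\inf p\ge(\inf p/\sup p)^{2}$ because
$\inf p\le1\le\sup p$, and $n=\lceil\ell^{1/d}\rceil$ satisfies
$2dn\ln(4n)\le4dn^{2}\le16d\,\ell^{2/d}$.

\subsection{The weight function}

For $\lambda>0$ and $x\in\mathcal X$, consider
\[
w_{\lambda}^{x}\coloneqq\sum_{\ell=1}^{\infty}
\frac{\mu_{\ell}}{\lambda+\mu_{\ell}}\,\varphi_{\ell}(x)\,\varphi_{\ell}
\qquad\text{and}\qquad
\mathcal N_{\infty}(\lambda)\coloneqq\sup_{x\in\mathcal X}w_{\lambda}^{x}(x).
\]
By Mercer's theorem, the series converges uniformly and
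$\lambda w_{\lambda}^{x}=k(\cdot,x)-L_{k}w_{\lambda}^{x}$. Parseval's identity
shows that $\|w_{\lambda}^{x}\|_{P}^{2}\le w_{\lambda}^{x}(x)$. The following
bound therefore contains \cite[Theorem~3.4]{DP}, which is applied there to
concentration inequalities and to the Nystr\"om method.

\begin{prop}[Degrees of freedom]
If $2\varepsilon_{m}\le\lambda$, then
$\mathcal N_{\infty}(\lambda)\le9c_{p}(2m)^{2d}$. In particular,
$\mathcal N_{\infty}(\lambda)\le9c_{p}\bigl(3c_{\sigma}s(\lambda)+2\bigr)^{2d}$
for all $\lambda>0$.
\end{prop}

\begin{proof}
Let $N\coloneqq w_{\lambda}^{x}(x)$, where we may assume $N\ge1$. The function
$u\coloneqq N^{-1/2}w_{\lambda}^{x}$ satisfies $\|u\|_{P}\le1$ and
$u=\lambda^{-1}\bigl(N^{-1/2}k(\cdot,x)-L_{k}u\bigr)$. Replacing $k$ by
$k_{m}$ on the right-hand side produces $q\in\Pi_{2m}$ with
$\|u-q\|_{\infty}\le2\varepsilon_{m}/\lambda\le1$. Thus \eqref{eq:chain}
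applies to $u$, and $\sqrt N=u(x)\le3\sqrt{c_{p}}\,(2m)^{d}$. For the second
claim, choose $m$ as in \eqref{eq:choice}.
\end{proof}

\subsection{Interpolation inequality}

Inserting the linear bound into the argument of \cite[Theorem~4.2]{DP}
improves the exponent there.

\begin{prop}[Interpolation]
Let $\tau>2$ and $f=\sum_{\ell}f_{\ell}\varphi_{\ell}$ with
$\|f\|_{(\tau)}^{2}\coloneqq\sum_{\ell}\ell^{2\tau}f_{\ell}^{2}<\infty$. With
$b$ from Theorem~\ref{thm:main},
\[
\|f\|_{\infty}\le\frac{\pi b}{\sqrt6}\,
\|f\|_{(\tau)}^{2/\tau}\,\|f\|_{P}^{1-2/\tau}.
\]
\end{prop}

\begin{proof}
By \eqref{eq:main} and the Cauchy--Schwarz inequality,
\[
\|f\|_{\infty}\le b\sum_{\ell}\ell^{-1}\cdot\ell^{2}|f_{\ell}|
\le\frac{\pi b}{\sqrt6}\Bigl(\sum_{\ell}\ell^{4}f_{\ell}^{2}\Bigr)^{1/2}.
\]
H\"older's inequality bounds the last sum by
$\bigl(\sum_{\ell}\ell^{2\tau}f_{\ell}^{2}\bigr)^{2/\tau}
\bigl(\sum_{\ell}f_{\ell}^{2}\bigr)^{1-2/\tau}$.
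\end{proof}

Since $\|f\|_{P}\le\|f\|_{(\tau)}$, the inequality remains true with $3/\tau$
in place of $2/\tau$ for $\tau>3$, which is the version in \cite{DP}.

\section{Summary}\label{sec:summary}

The $\ell$th eigenfunction of the Gaussian kernel on the cube lies within
uniform distance $1$ of a polynomial of degree $\mathcal O(\ell^{1/d})$. The
eigenvalue equation supplies the polynomial, and one test function controls
its degree. As a result, the eigenfunctions grow at most linearly in the
index for every design density that is bounded away from zero. This contains
the quadratic bound of Dommel and Pichler.

\end{document}
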